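# On the Gap Between the Best and the k-th Best MDL Score

Claude

*Autonomous unpublished manuscript*

**Abstract**

An algorithm that enumerates the $k$-best Bayesian network structures is told how many to return, but not how poor the last one may be. We ask how far the $k$-th best MDL score can lie from the optimum, given $N$ examples over $n$ binary variables. For DAGs and $k\le n!$, the gap is at most $k^{(1+o(1))/\log\log k}\log N$, by an explicit bound that is tight within a factor of 8. At $k=n!+1$, the worst case for large samples jumps to order $N/n$. For Markov equivalence classes, with $n\le N$ and $d=\min(n,\log N)$, the largest possible lead of the best class over the second is $(1+o(1))N/d$. The largest lead over the $k$-th is $\Theta(k^{1/d}N/d)$, for $k$ up to $d^{(1-\epsilon)d}$. Our main construction is a distribution on $n$ bits in which every pairwise conditional mutual information is at least $(1-o(1))/n$, which is the best possible.

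*Keywords:* Bayesian networks, structure enumeration, MDL, strong faithfulness

## 1. Introduction

A dataset rarely singles out one Bayesian network structure, so it is common to ask for a list of good ones. The list can be cut off by rank, giving the $k$-best directed acyclic graphs (DAGs) or equivalence classes (Tian et al., 2010; Chen & Tian, 2014; Chen et al., 2016). It can also be cut off by score, giving all structures within $\varepsilon$ of the optimum (Liao et al., 2019).

Each choice has its own pruning theory. For the MDL score, Chen et al. (2018) discard a family after exhibiting $k$ better DAGs. Liao et al. (2019) need only one DAG that is better by more than $\varepsilon$. To pass from one theory to the other, we need to know *how much worse than the best structure the $k$-th best can be*.

One might expect that a large enough dataset can open a gap proportional to its size $N$. We show that for the first $n!$ DAGs it cannot. Over any number $n\ge7$ of binary variables, the 5,040 best DAGs always lie within $60\log_2N$ bits of the optimum. Thus, every rule for pruning by score is also a rule for pruning by rank, with a tolerance known before the data is read. Gaps proportional to $N$ do occur further down the list of DAGs, and they occur immediately for equivalence classes. In the worst case for large samples, each edge missing from a complete DAG costs $N/n$ bits. We prove matching upper and lower bounds in each of these settings.

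Section 2 fixes notation and discusses earlier work. Section 3 gives the upper bounds, Section 4 gives the datasets that attain them, and Section 5 concludes. The longer proofs are in the Appendix.

## 2. Technical Preliminaries and Related Work

Variables are written $X$, sets of variables $\mathbf X$, and the family of $X$ with parents $\mathbf U$ is written $X\mathbf U$. A variable has $|X|\ge2$ values. A dataset has $N\ge2$ complete examples over $n$ variables. We write $h$ and $I$ for entropy and mutual information in bits, under the empirical distribution unless stated otherwise, and $\log$ for $\log_2$.

### 2.1. The MDL Score

The score $\mathsf{MDL}(G)$ of a DAG, which we minimize, is the sum over its families of

$$\mathsf{MDL}(X|\mathbf U)=N\,h(X|\mathbf U)+c\,K(X|\mathbf U),\qquad K(X|\mathbf U)=(|X|-1)\prod_{U\in\mathbf U}|U|,$$

where $c=\frac12\log N$. Let $K(G)$ be the total number of parameters. The *loss* of a DAG $F$ over variables $\mathbf T$ is

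$$\mathsf{loss}(F)=\sum_{X\mathbf U}h(X|\mathbf U)-h(\mathbf T)=\sum_i I(X_i;\mathbf P_i\setminus\mathbf U_i\mid\mathbf U_i)\ \ge 0, \tag{1}$$

where $\mathbf P_i$ and $\mathbf U_i$ are the predecessors and the parents of $X_i$ in any topological ordering. Complete DAGs have no loss.

Two DAGs are Markov equivalent iff they have the same skeleton and the same v-structures (Verma & Pearl, 1990). Equivalent DAGs have the same loss and the same score (Chickering, 1995).

### 2.2. The k-Best Structures and Their Gap

A *structure* is either a DAG or an equivalence class. A statement about structures is meant for each kind separately. Sort all structures by score, keeping ties. The *$k$-th gap* of the dataset is the $k$-th score minus the first. We write $\Gamma(N,n,k)$ for the largest $k$-th gap of any dataset with $N$ examples over $n$ binary variables, and add a subscript DAG or EC when the kind matters.

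### 2.3. Pruning by Rank and by Score

Some optimal DAG has at most $\lfloor\log(N/c)\rfloor$ parents per variable (Tian, 2000), a bound that de Campos et al. (2018) refine using entropies. Chen et al. (2018) extend it to the $k$-best DAGs. Their global test changes several families at once in order to produce many competitors, and we borrow this idea. They allow $N\log|Y|$ bits of lost fit for every variable $Y$ that is changed. Our changes are coordinated so that little or no fit is lost.

Liao et al. (2019) adapt the standard pruning rules to a tolerance $\varepsilon$. They object to $k$-best lists on the grounds that one cannot tell beforehand which $k$ will keep the list close to optimal. We know of no earlier work that determines how close it must be.

### 2.4. Average Entropies and Strong Faithfulness

Our upper bounds average entropies over the subsets of a given size, as in Han (1978). The telescoping sum that we use also underlies the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012).

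Our lower bounds need a distribution that is far from every conditional independence, a property known as strong faithfulness. For Gaussians, Zhang & Spirtes (2003) note that the attainable strength depends on the number of variables, and Uhler et al. (2013) show that the property often fails for random parameters. Buzzi & Zambotti (2012) use a uniform distribution on a random subset of the cube to make the entropy of a set of variables depend essentially on its size alone. We superpose such subsets at all scales, and control the second differences of the entropy for every set.

## 3. Bounding the Gap

Let $G^\star$ be an optimal DAG, and let $\mathbf T$ be the first $t$ variables in one of its topological orderings. No edge enters $\mathbf T$ from outside. We can therefore replace the DAG on $\mathbf T$ by any other DAG $F$ without creating a cycle. Call the result $G^\star[F]$.

**Lemma 1.** *If every variable has at most $r$ values, then*

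$$\mathsf{MDL}(G^\star[F])-\mathsf{MDL}(G^\star)\le N\cdot\mathsf{loss}(F)+c\,(r^t-t-1).$$

*Distinct choices of $F$ give distinct DAGs, and non-equivalent choices give non-equivalent DAGs.*

Indeed, the DAG that we removed has non-negative loss and at least $t$ parameters, while $F$ has at most $r^t-1$. Moreover, the skeleton and v-structures of $F$ are those of $G^\star[F]$ inside $\mathbf T$.

### 3.1. A Special Case: At Most n! DAGs

Let $\tau=\tau(k)$ be the smallest positive integer with $\tau!\ge k$. Applying Lemma 1 to the $\tau!$ complete DAGs on the first $\tau$ variables gives our first bound.

**Theorem 1.** *If every variable has at most $r$ values and $k\le n!$, then the $k$-th gap for DAGs is at most $\varepsilon_k=c\,(r^\tau-\tau-1)$.*

By Stirling's formula, $2^\tau=k^{(1+o(1))/\log\log k}$. For binary variables, the first values are as follows.

| $k$ up to | 2 | 6 | 24 | 120 | 720 | 5,040 | 40,320 |
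|---|---|---|---|---|---|---|---|
| $\varepsilon_k/c$ | 1 | 4 | 11 | 26 | 57 | 120 | 247 |

Any rule that preserves the DAGs within $\varepsilon_k$ of the optimum thus preserves the $k$-best. We record the subset rule of Liao et al. (2019) and two of its consequences.

**Corollary 1.** *Let $k\le n!$, and let $X\mathbf U$ be a family in one of the $k$-best DAGs. Then $\mathsf{MDL}(X|\mathbf U)\le\mathsf{MDL}(X|\mathbf U')+\varepsilon_k$ for all $\mathbf U'\subset\mathbf U$. For binary variables, it follows that:*

1. *if $I(X;Y\mid\mathbf U\setminus Y)=0$ for some parent $Y$, then $|\mathbf U|\le\tau$;*
2. *in all cases, $2^{|\mathbf U|}\le N/c+2^\tau-\tau$.*

The two items come from taking $\mathbf U'=\mathbf U\setminus Y$ and $\mathbf U'=\emptyset$. The local test of Chen et al. (2018) needs $k$ better subsets of $\mathbf U$, whereas here a single sufficiently better subset is enough. As an example, for 5,456 binary examples and $k=1{,}000$, the second item allows 9 parents, the same as the classical bound for $k=1$.

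### 3.2. The General Case

The $\tau!$ DAGs used above are equivalent to one another, and the supply of complete DAGs ends at $n!$. To handle classes, or longer lists, we must delete edges.

Say that a structure over $t$ variables *misses* $m$ edges if it has $\binom t2-m$ edges. Let $S_t(m)$ count the structures that miss at most $m$ edges, and let

$$\mu_t(k)=\min\{m: S_t(m)\ge k\}.$$

This number does not depend on the data. A particular deletion can lose a whole bit per example. We show that there are always enough structures that lose only about $1/t$ bits per deleted edge.

**Theorem 2.** *Let $t\to\infty$, with $t\le n$ and $t^32^t\le N$. The following hold uniformly over binary datasets.*

1. *If $\mu_t(k)\to\infty$ and $\mu_t(k)=o(t^2)$, then the $k$-th gap is at most $(1+o(1))\,\mu_t(k)N/t$. If $\mu_t(k)$ is bounded, then the gap is $O(N/t)$.*
2. *If $k=2^{o(t)}$, then the $k$-th gap for classes is at most $(1+o(1))N/t$.*

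Lemma 3 in the Appendix estimates $S_t(m)$, and gives the following values.

| structures | $k$ | $\mu_t(k)$ |
|---|---|---|
| classes | $q^t$, where $q\to\infty$ and $q=o(t/\log t)$ | $(1+o(1))\,q$ |
| DAGs or classes | $(t!)^{1+s}$, for fixed $s>0$ | $(s+o(1))\,t$ |

## 4. Worst-Case Datasets

We now show that these bounds are attained. First, the simple argument behind Theorem 1 gives up very little.

**Theorem 3.** *For $3\le k\le n!$, let $g(n,k)=\sup_N\Gamma_{\rm DAG}(N,n,k)/c$. Then*

$$2^{\tau-3}\le g(n,k)<2^\tau .$$

*Moreover, $g(n,k)=(1-o(1))\,2^\tau$ whenever $k/(\tau-1)!\to\infty$.*

To match Theorem 2, we need a dataset in which no edge is cheap to delete, in any ordering. We use a form of Zipf's law. For each level $\ell$, we draw about $2^\ell/t$ random rows and give each the weight $2^{-\ell}$. Roughly speaking, the rows of level $\ell$ become recognizable once $\ell$ variables have been observed, so every size of conditioning set receives an equal share of the dependence. The smallest and largest sizes need separate treatment.

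**Theorem 4.** *Let $t\to\infty$ and $t\le n\le4^t$, and let $\mathbf W$ be a set of $t$ out of $n$ binary variables. There is a distribution in which $\mathbf W$ determines all other variables, and*

$$I(A;B\mid\mathbf S)\ge\frac{1-o(1)}{t}$$

*for all distinct $A,B\notin\mathbf S$ with $|\mathbf S|\le t$ and $\mathbf S\ne\mathbf W$. If also $|\mathbf S|>t-\lceil\log^4t\rceil$, then $I(A;B\mid\mathbf S)=\Omega(\log^{-10}t)$.*

By the chain rule, every distribution on $n$ bits has $I(X_1;X_i\mid X_2,\dots,X_{i-1})\le1/(n-1)$ for some $i\ge2$. Taking $t=n$ therefore settles how strongly faithful a binary distribution can be to the complete DAG.

**Corollary 2.** *Over distributions on $n$ bits, the maximum of $\min_{A,B,\mathbf S}I(A;B\mid\mathbf S)$ is $(1+o(1))/n$.*

Rounding this distribution to a dataset determines the worst-case gap for large samples.

**Theorem 5.** *Let $n\to\infty$, $N\ge n^32^n$ and $1\le\mu_n(k)=o(n^2)$. For both DAGs and classes,*

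$$\Gamma(N,n,k)=\Theta\big(\mu_n(k)\,N/n\big).$$

*If $\mu_n(k)\to\infty$, then the implied constant is $1+o(1)$.*

In particular, the worst-case gap for DAGs grows logarithmically in $N$ when $k=n!$, and is $\Theta(N/n)$ when $k=n!+1$.

Many datasets have more than $\log N$ variables. The variables outside $\mathbf W$ in Theorem 4 allow us to cover this case as well.

**Theorem 6.** *Fix $\epsilon>0$. Let $n\le N$ and $d=\min(n,\log N)\to\infty$. Let $k\ge2$ and $q=k^{1/d}\le d^{1-\epsilon}$. Then*

$$\Gamma_{\rm EC}(N,n,k)=\Theta(qN/d).$$

*The implied constant is $1+o(1)$ if $q\to1$, and also if $q\to\infty$ and $n=N^{o(1)}$. In particular,*

$$\Gamma_{\rm EC}(N,n,2)=(1+o(1))\,\frac{N}{\min(n,\log N)}.$$

## 5. Conclusion

We determined how wide a range of MDL scores a $k$-best list can span. For up to $n!$ DAGs the range is logarithmic in the sample size, which makes rules for pruning by score available for enumeration. For equivalence classes it can be nearly linear, even when $k=2$.

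Theorem 1 applies at all sizes. The bounds for classes are asymptotic, and we make no claim about their accuracy on small datasets. We have not found the constant in Theorem 6 when $q$ tends to a finite limit above 1. For datasets with $N<n^32^n$ and lists longer than those of Theorem 6, we have given only upper bounds.

## Appendix A. Proofs

Lemma 1, Theorem 1 and both corollaries were derived in the text.

### A.1. The Upper Bounds

Fix a distribution over a set $\mathbf T$ of $t$ binary variables. Let $\Delta_j$ be the average of $h(X|\mathbf U)$ over the families in $\mathbf T$ with $|\mathbf U|=j$. Then $J_j=\Delta_j-\Delta_{j+1}$ is the average of $I(X;Y|\mathbf U)$ with $|\mathbf U|=j$. Hence

$$J_j\ge0,\qquad \sum_{j=0}^{t-2}J_j\le1. \tag{A.1}$$

**Lemma 2.** *Take a random DAG on positions $1,\dots,t$ whose edges all point forward. Let $s_i$ count the earlier positions that are not parents of $i$. Suppose each $s_i$ is either always zero, or is distributed as a common variable $s$. If the variables of $\mathbf T$ are assigned to positions uniformly at random, independently of the DAG, then the expected loss is at most $\mathbb E s$.*

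**Proof** By (1), the expected loss is

$$\sum_i\mathbb E[\Delta_{i-1-s_i}-\Delta_{i-1}]=\sum_jJ_j\sum_{v=1}^{t-1-j}\Pr(s_{j+1+v}\ge v).$$

Each inner sum is at most $\sum_{v\ge1}\Pr(s\ge v)=\mathbb Es$. Now apply (A.1). □

Next, we count structures. Let $B_t(m)=\sum_{i\le m}\binom{t(t-1)/2}{i}$ be the number of skeletons that miss at most $m$ edges. Then

$$S_t(m)\le t!\,B_t(m)\ \text{ for DAGs},\qquad S_t(m)\le\min(m+1,t)^t\,B_t(m)\ \text{ for classes}. \tag{A.2}$$

The first bound is clear. For the second, fix a DAG in the class and a topological ordering. Mark each variable that is not adjacent to all its predecessors, and label each variable by the number of marked variables strictly before it. A common neighbor of two non-adjacent variables forms a v-structure with them iff its label exceeds both of theirs. So the labels and the skeleton determine the class.

**Lemma 3.** *Let $m\to\infty$, $m=o(t^2)$ and $L=\ln(t^2/m)$. Define*

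$$\begin{aligned}\Phi(m)&=\ln t!+mL, & E(m)&=mL &&\text{for DAGs},\\ \Phi(m)&=t\ln\min(m,t)+mL, & E(m)&=t+mL&&\text{for classes}.\end{aligned}$$

*Then $\ln S_t(m)=\Phi(m)+o(E(m))$. Moreover, there is a random DAG over $\mathbf T$ with expected loss at most $(1+o(1))m/t$, under which every structure has probability at most $e^{-\Phi(m)+o(E(m))}$.*

**Proof** Since $B_t(m)\le e^{m(L+1)}$ and $L\to\infty$, the upper bound on $S_t(m)$ follows from (A.2). The random DAGs below miss at most $m$ edges, so they also give the lower bound.

Call the first $t_0=\lceil t/L^2\rceil$ positions the *head*, and the other $t_1=t-t_0$ the *tail*. We start from the complete DAG, delete some edges from head to tail, and assign the variables at random. Lemma 2 then bounds the loss. Let $p$ be the largest probability of a structure.

*DAGs.* Delete a uniformly random set of $m$ edges among those from the first $t_0-1$ positions to the tail. In the tail, the $s_i$ have a common distribution with mean $m/t_1$. Consecutive positions remain adjacent, so the DAG determines the ordering. Thus

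$$1/p=t!\binom{(t_0-1)t_1}{m}\ge t!\,e^{m(L-O(\ln L))}.$$

*Classes.* Let $\rho=m/t$, and note that $\lceil\rho\rceil=o(t_0)$. Draw $\theta$ uniformly from $[0,1)$. In the tail, set

$$s_i=\lfloor\rho i+\theta\rfloor-\lfloor\rho(i-1)+\theta\rfloor .$$

These have a common distribution on $\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ with mean $\rho$, and their sum is $(1-o(1))m$. For each tail position $i$ in turn, delete the edges from a uniformly random set $M_i$ of $s_i$ head positions, subject to $M_i\ne M_{i-1}$ when $s_i\ge1$. There are at least $(t_0/(2\lceil\rho\rceil))^{s_i}$ choices.

Condition on $\theta$ and on the assignment of the head. The skeleton determines the deleted set $M(X)$ of every tail variable $X$. If $A\in M(X)\setminus M(Y)$, then $A\to Y\leftarrow X$ is a v-structure iff $X$ precedes $Y$. So the class determines the relative order of any two tail variables with different deleted sets.

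Call a maximal stretch of tail positions with equal $M_i$ a *run*. Variables in different runs either have different deleted sets, or are separated by a variable with a different set. Hence the class determines every $M_i$, and it determines the assignment up to permutations within runs. Writing $v$ for the length of a run,

$$\ln(1/p)\ge\ln t_1!-\max_\theta\sum_{\rm runs}\ln v!+(1-o(1))\,m\ln\frac{t_0}{2\lceil\rho\rceil}.$$

If $\rho\ge1$, all runs have length 1, and $mL=\Omega(t\ln t)$. The right side is then $t\ln t+mL-o(mL)$, as required.

If $\rho<1$, there are at most $2m+1$ runs, each of length at most $1/\rho$. Also $t_0\ln t=o(t)$. Using $v\ln v-v\le\ln v!\le v\ln v-v+\ln(ev)$, the right side is at least

$$t\ln m+(1-o(1))\,m\ln t-o(t)-O(m\ln(et/m)).$$

The quantity $m\ln(et/m)$ is $o(t)$ when $m\le t/\ln t$, and is $o(mL)$ otherwise. Since $mL=m\ln t+m\ln(t/m)$, the bound is $\Phi(m)-o(E(m))$. □

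**Proof of Theorem 2** Since $N\ge t^32^t$, we have $c2^t=O(N/t^2)$. By Lemma 1, it suffices to find $k$ structures over $\mathbf T$ with small loss. Fix $\delta\in(0,\frac14)$, which may be arbitrarily small.

For the first item, let $m\ge\mu_t(k)$ with $m\to\infty$ and $m=o(t^2)$, and let $m'=\lceil(1+\delta)m\rceil$. Then $\Phi(m')-\Phi(m)=\Omega(E(m))$. Indeed, the term $mL$ grows by $(\delta-o(1))mL$. For classes, either $m'\le t$ and the first term grows by at least $t\ln(1+\delta)$, or else $t=o(mL)$.

Apply Lemma 3 to $m'$. By Markov's inequality, the random DAG has loss at most $(1+\delta+o(1))m'/t$ with probability at least $\delta/2$. The number of structures with such a loss is therefore at least

$$\tfrac\delta2\,e^{\Phi(m')-o(E(m))}\ge S_t(m)\ge k$$

for large $t$. So the gap is at most $(1+o(1))mN/t$. If $\mu_t(k)\to\infty$, take $m=\mu_t(k)$. If $\mu_t(k)$ is bounded, the conclusion holds however slowly $m$ grows, so the gap is $O(N/t)$.

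For the second item, (A.1) gives a $j\in[\delta t,(1-\delta)t]$ with $J_j\le1/((1-2\delta)t-1)$. Given a pair $\{X,Y\}$ and a set $\mathbf U$ of $j$ other variables, take a complete DAG whose ordering begins $\mathbf U,X,Y$, and delete $X\to Y$. This yields $\binom t2\binom{t-2}j=2^{\Omega(t)}$ distinct classes, with average loss $J_j$. At least a $\delta/2$ fraction of them have loss at most $(1+\delta)J_j$. □

### A.2. Layered Networks

**Proof of Theorem 3** The upper bound is Theorem 1. For the lower bound, fix $2\le p\le\sigma\le n$. Arrange the variables in layers: first $\sigma-p$ single variables, called the *core*, then one *wide* layer of $p$ variables, and then pairs, with possibly one single variable at the end. In the DAG $G_0$, the parents of a variable are all variables in earlier layers.

For any DAG, almost all parameter values give a faithful distribution, whose conditional independences are exactly the d-separations (Meek, 1995). Faithfulness is an open condition, so $G_0$ has a faithful distribution with rational probabilities. Take datasets with exactly this empirical distribution, and let $N\to\infty$. A DAG with positive loss falls behind $G_0$ by $\Omega(N)$. A DAG $G$ with no loss scores $c\,(K(G)-K(G_0))$ above $G_0$.

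Fix such a $G$ and a topological ordering. If $A$ precedes $B$ and is not its parent, then $A$ and $B$ are independent given the other predecessors of $B$. By faithfulness:

> (∗) $A$ and $B$ share a layer, and the predecessors of $B$ include all earlier layers and no variable of a later layer.

Define the *saving* of the variable in position $i$ as $2^{i-1}-2^{|\mathbf U_i|}$, so that $K(G)$ is $2^n-1$ minus the total saving. Consider a pair with $v\ge\sigma$ variables in earlier layers. By (∗), it saves $2^v$ if it is non-adjacent, as it is in $G_0$, and nothing otherwise. A variable of the wide layer with a positive saving has the whole core as parents, and its position is at most $\sigma$. The wide layer thus saves at most

$$D=\sum_{i=\sigma-p+1}^{\sigma}(2^{i-1}-2^{\sigma-p})=2^\sigma\big(1-(p+1)2^{-p}\big),$$

with equality in $G_0$. So $G_0$ is optimal. Moreover, if $K(G)<K(G_0)+D$, then every pair is non-adjacent and the wide layer misses an edge.

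We count these DAGs. By (∗), the first $\min(n,\sigma+2)$ variables of $G_0$ come first in $G$, and all later families agree with $G_0$. The core lies within the first $\sigma-1$ positions, which allows $(\sigma-1)!/(p-1)!$ placements. There are at most $(p+2)!$ ways to fill the other initial positions, and $2^{\binom p2}$ skeletons on the wide layer. The count is therefore at most

$$A_p\,(\sigma-1)!,\qquad A_p=p(p+1)(p+2)\,2^{\binom p2}.$$

When $p=2$, (∗) puts the core and the wide layer first, with a wide variable in position $\sigma$. The count is then at most $2(\sigma-1)!$.

Whenever $k$ exceeds the count, the gap is at least $cD$ for large $N$. Taking $p=2$ and $\sigma=\tau-1$ gives $D=2^{\tau-3}$, and here $2(\tau-2)!\le(\tau-1)!<k$. If $k/(\tau-1)!\to\infty$, take $\sigma=\tau$ and let $p\to\infty$ slowly enough that $A_p(\tau-1)!<k$. □

### A.3. The Extremal Distribution

It is convenient to work with unnormalized measures. Fix $A,B,\mathbf S$, and call an instantiation $\mathbf s$ a *cell*. For a measure $Q$ of total mass $\|Q\|$, let $I_Q$ be $\|Q\|$ times $I(A;B|\mathbf S)$ under $Q/\|Q\|$. It is a sum of non-negative contributions from the cells. The following mixing argument is standard; compare Alicki & Fannes (2004).

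**Lemma 4.** *For measures $Q$ and $R$,*

$$|I_{Q+R}-I_Q-I_R|\le2\sum_{\mathbf s}\sqrt{Q(\mathbf s)R(\mathbf s)}. \tag{A.3}$$

*If the marginals of $Q$ and $Q'$ on $\mathbf S\cup\{A,B\}$ are at $\ell_1$ distance $\delta$, and $M=\|Q\|+\|Q'\|$, then*

$$|I_Q-I_{Q'}|\le2\delta\log(2eM/\delta). \tag{A.4}$$

**Proof** Let $C$ indicate the component of $Q+R$. Conditioning on $C$ changes $I(A;B|\mathbf S)$ by at most $h(C|\mathbf S)$. The binary entropy of $x$ is at most $2\sqrt{x(1-x)}$, which gives (A.3). It is also at most $x\log(e/x)$. Together with $h(C|\mathbf S)\le h(C)$ and $I_R\le\|R\|$, this gives

$$|I_{Q+R}-I_Q|\le\|R\|\log\big(2e\|Q+R\|/\|R\|\big).$$

For (A.4), compare each of the two marginals with their pointwise minimum. □

**Proof of Theorem 4** Set

$$\ell_0=\lceil9\log t\rceil,\qquad b=\lceil\log^4t\rceil,\qquad\beta=1/\log t,\qquad\eta=t^{-1/4}.$$

For each level $\ell=\ell_0,\dots,t$, create $n_\ell$ atoms of weight $2^{-\ell}$, where

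$$n_\ell=\begin{cases}\lceil2^\ell/\log^5t\rceil&\text{if }\ell\le b\text{ or }\ell\ge t-2b,\\ \lceil2^\ell/t\rceil&\text{otherwise.}\end{cases}$$

For large $t$ there are fewer than $2^t$ atoms. Level $\ell$ has mass $\kappa_\ell=n_\ell2^{-\ell}\ge1/t$, and $\sum_\ell\kappa_\ell=1+o(1)$. Place the atoms in $\{\pm1\}^n$ by drawing their values on $\mathbf W$ uniformly without replacement, and all other coordinates independently and uniformly. Call this measure $Z$. Each atom is uniformly distributed, and the events that two atoms lie in a given cell have non-positive covariance.

Independently, let $R$ consist of $\lceil2^{t/2}\rceil$ equal atoms of total mass $\eta$, whose coordinates are all independent with mean $\beta$. Let $Q=Z+R$.

Fix $A,B,\mathbf S$ as in the theorem, and let $j=|\mathbf S|$. By (A.3), Cauchy–Schwarz and $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})\le1-\beta^2/8$,

$$\mathbb EI_Q\ge\mathbb EI_Z-3\sqrt\eta\,e^{-\beta^2j/8}. \tag{A.5}$$

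We bound $\mathbb EI_Q$ in three ranges of $j$, and then show concentration. All estimates are uniform in $A,B,\mathbf S$.

*Step 1: $j\le10\log t$.* Condition on the values of all atoms on $\mathbf S\cup\{A\}$. In $h(A|\mathbf S)-h(A|\mathbf S,B)$, the first term is then fixed and the second is concave in the measure. By Jensen's inequality, averaging the measure over the $B$ coordinates cannot increase $\mathbb EI_Q$. We may then average over the $A$ coordinates in the same way.

A cell with $z=Z(\mathbf s)$ and $y=R(\mathbf s)$ now holds a mixture of two product distributions on $(A,B)$, with means $0$ and $\beta$. The covariance of $A$ and $B$ in this cell is $\beta^2zy/(z+y)^2$. By Pinsker's inequality, the cell contributes at least

$$\frac{\beta^4z^2y^2}{2(z+y)^3}.$$

The levels $\ell\ge t/2$ have mass at least $\frac12$, and their atoms weigh at most $2^{-t/2}$. So Chebyshev's inequality gives $z\ge2^{-j}/4$ with probability $1-o(1)$. Markov's inequality gives $z\le4\cdot2^{-j}$ with probability at least $\frac12$. Since $(1\pm\beta)^j=\Theta(1)$, Chebyshev's inequality also gives $y=\Theta(\eta2^{-j})$ with probability $1-o(1)$. Summing over the cells, $\mathbb EI_Q=\Omega(\beta^4\eta^2)$, which is much larger than $1/t$.

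*Step 2: $10\log t<j<b$, or $t-b<j\le t$.* Let $\ell=j-6$, so that $\kappa_\ell\ge\log^{-5}t$. Call a pair of level-$\ell$ atoms *good* if they share a cell, they differ on both $A$ and $B$, and the other atoms of $Z$ in that cell weigh at most $2^{-\ell}/8$ in total.

The pattern of disagreements between two atoms is uniform, conditioned on some disagreement in $\mathbf W$. Since $\mathbf W\setminus\mathbf S$ is non-empty, we can ask for a disagreement at one of its variables, so the first two conditions hold with probability at least $2^{-j-3}$. Given the two atoms, the remaining mass in their cell has expectation at most $4\cdot2^{-j}=2^{-\ell}/16$. Thus a pair is good with probability at least $2^{-j-4}$.

Alone in its cell, a good pair would contribute $2\cdot2^{-\ell}$. By (A.3), the cell contributes at least $2^{-\ell}$. Different good pairs lie in different cells, so

$$\mathbb EI_Z\ge\binom{n_\ell}2\,2^{-j-4}\,2^{-\ell}=\Omega(\log^{-10}t).$$

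By (A.5), the same bound holds for $\mathbb EI_Q$.

*Step 3: $b\le j\le t-b$.* Let $Z'$ have an independent Poisson number of atoms at each level, with mean $n_\ell$, placed independently and uniformly. We first compare the marginals of $Z$ and $Z'$ on $\mathbf S\cup\{A,B\}$.

For the levels above $t-b/2$, both marginals have the same mean. Each of their $2^{j+2}$ entries has variance $O(2^{-j-t+b/2})$, so both are within expected $\ell_1$ distance $O(2^{-b/4})$ of that mean. The other levels have $O(2^{t-b/2})$ atoms. Sampling these with and without replacement can be coupled so that each atom differs with probability $O(2^{-b/2})$. Making their numbers Poisson changes an expected mass of at most $\sum_\ell2^{-\ell}\sqrt{n_\ell}=O(t^{-4})$. The bound (A.4) is concave in $(\delta,M)$, so

$$\mathbb EI_Z=\mathbb EI_{Z'}+o(1/t).$$

We now compute $\mathbb EI_{Z'}$. Let $\varphi(y)=(1-e^{-y})/y$, which decreases from 1 to 0, and let

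$$\psi(x)=\sum_\ell n_\ell\big(1-e^{-x2^{-\ell}}\big)=x\sum_\ell\kappa_\ell\,\varphi(x2^{-\ell}).$$

The mass $V$ that $Z'$ gives to an instantiation of $i$ variables satisfies $\mathbb Ee^{-xV}=e^{-2^{-i}\psi(x)}$. Put $f(i)=2^i\,\mathbb E[-V\log V]$, so that $\mathbb EI_{Z'}=2f(j+1)-f(j)-f(j+2)$. Frullani's identity $-\ln V=\int_0^\infty(e^{-xV}-e^{-x})\,dx/x$ gives

$$f(i)=\frac1{\ln2}\int_0^\infty\Big(\psi'(x)\,e^{-2^{-i}\psi(x)}-\psi'(0)\,e^{-x}\Big)\frac{dx}x .$$

Define the non-increasing function $\alpha$ by $\alpha(\psi(x))=\psi(x)/x$, with $\alpha=0$ beyond the range of $\psi$. Let $\xi>0$ be a random variable with density $(e^{-v/2}-e^{-v})/(v\ln2)$. Substituting $u=\psi(x)$ yields $f(i+1)-f(i)=\mathbb E\,\alpha(2^i\xi)$. Hence

$$\mathbb EI_{Z'}=\mathbb E\big[\alpha(2^j\xi)-\alpha(2^{j+1}\xi)\big],$$

where the bracket is never negative.

With probability $1-o(1)$, we have $1/t\le\xi\le t$. Let $u=2^j\xi$. Then $2tu\le2^t$, so $\psi(2tu)\ge2tu\,\kappa_t\,\varphi(1)\ge u$. Since also $\psi(x)\le2x$, we have $u=\psi(x)$ for some $x\in[u/2,2tu]$. Concavity gives $\psi(2x)\le2u$, and so

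$$\begin{aligned}\alpha(u)-\alpha(2u)&\ge\frac{\psi(x)}x-\frac{\psi(2x)}{2x}\\&=\sum_\ell\kappa_\ell\big[\varphi(x2^{-\ell})-\varphi(x2^{1-\ell})\big]\\&\ge\frac1t\big[\varphi(x2^{-t})-\varphi(x2^{1-\ell_0})\big]&&\text{by }\kappa_\ell\ge1/t\\&=\frac{1-o(1)}t&&\text{by }b\le j\le t-b.\end{aligned}$$

The error in (A.5) is $o(1/t)$ for $j\ge b$. Thus $\mathbb EI_Q\ge(1-o(1))/t$.

*Step 4: concentration.* Reveal the atoms of $R$, and then those of $Z$ from heaviest to lightest. Two outcomes for an atom of $Z$ can be coupled by exchanging their two values on $\mathbf W$, which moves at most one later atom. By (A.4), revealing any atom of weight $\omega$ changes the conditional expectation of $I_Q$ by $O(t\omega)$.

The squares of these bounds sum to $O(t^22^{-\ell_0})=O(t^{-7})$. By Azuma's inequality, $I_Q\ge\mathbb EI_Q-t^{-2}$ except with probability $e^{-\Omega(t^3)}$. There are at most $(n+1)^{t+2}=2^{O(t^2)}$ choices of $A,B,\mathbf S$, so this holds for all of them with probability $1-o(1)$.

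Finally, wherever several atoms share a value on $\mathbf W$, keep one atom of $R$ and discard the others. The expected mass discarded is at most

$$\lceil2^{t/2}\rceil\Big(2\cdot2^{-t}+\big(\tfrac{1+\beta^2}2\big)^t\Big)=2^{-t/2+o(t)}.$$

With probability $1-o(1)$ it is below $2^{-t/3}$, which is negligible by (A.4). Now $\mathbf W$ determines the other variables. The total mass is $1+o(1)$, and normalizing completes the proof. □

### A.4. From the Distribution to a Dataset

**Lemma 5.** *Fix $\epsilon>0$. Let $n\le N$ and $d=\min(n,\log N)\to\infty$. There are a binary dataset and a number $\gamma=(1-o(1))/d$ such that:*

1. *If $N\ge n^32^n$, then every DAG that misses $m$ edges scores at least $m\gamma N$ above the optimum.*
2. *For integers $0\le m\le d^{1-\epsilon}$, at most $n(m+1)^d2^{o(d)}$ classes score less than $(m+1)\gamma N$ above the optimum. For $m=0$, only one class does.*

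**Proof** Let $t\le n$ be the largest integer with $w=c2^t/N\le\log^{-11}d$. Then $t=d-O(\log d)$ and $n\le4^t$. If $t<n$, then $t+1\le d$ and $w>\frac12\log^{-11}d$.

The distribution of Theorem 4 is supported on at most $2^t$ points. Round it to multiples of $1/N$ within its support. The $\ell_1$ error is at most $2^t/N=w/c\le2/(d\log^{11}d)$. By (A.4), every $I(A;B|\mathbf S)$ changes by $o(1/d)$. Note also that $w2^{|\mathbf S|-t}=o(1/d)$ when $|\mathbf S|\le t-\lceil\log^4t\rceil$. So for a suitable $\gamma$, all $A,B,\mathbf S$ covered by Theorem 4 satisfy

$$I(A;B|\mathbf S)\ge\gamma+w2^{|\mathbf S|-t},\qquad\text{and}\qquad I(A;B|\mathbf S)\ge2w\ \text{ if }|\mathbf S|\ge t-1. \tag{A.6}$$

Let $G_0$ be complete on $\mathbf W$, and give every other variable the parents $\mathbf W$. It has no loss, and its $i$-th variable has $p_i=\min(i-1,t)$ parents. For any DAG $G$ with a topological ordering, (1) gives

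$$\frac{\mathsf{MDL}(G)-\mathsf{MDL}(G_0)}N=\sum_ie_i,\qquad e_i=I(X_i;\mathbf P_i\setminus\mathbf U_i\mid\mathbf U_i)+w\big(2^{|\mathbf U_i|-t}-2^{p_i-t}\big).$$

There are three cases.

- If $|\mathbf U_i|<p_i$, add predecessors to $\mathbf U_i$ one at a time until it has size $p_i$. The chain rule and (A.6) give $e_i\ge(p_i-|\mathbf U_i|)\gamma$. If $p_i=t$, the last addition also gives $e_i\ge w$.
- If $|\mathbf U_i|>p_i$, then $p_i=t$ and $e_i\ge w$.
- If $|\mathbf U_i|=p_i$, then $e_i\ge0$. If moreover $i\ge t+2$ and $\mathbf U_i\ne\mathbf W$, then (A.6) gives $e_i\ge w$.

Hence $G_0$ is optimal. If $N\ge n^32^n$, then $t=n$, and the first item follows.

For the second item, suppose $\sum_ie_i<(m+1)\gamma$. The DAG induced on the first $\min(n,t+1)$ positions then misses at most $m$ edges. By (A.2), it lies in one of at most $(m+1)^dd^{2m}=(m+1)^d2^{o(d)}$ classes. This settles the count when $n\le t+1$.

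If $n\ge t+2$, then $(m+1)\gamma<w$, so $\mathbf U_i=\mathbf W$ for all $i\ge t+2$. The first $t+1$ positions thus hold $\mathbf W$ and one other variable. That variable and the class of the induced DAG determine the class of $G$, which gives the count.

In both cases, $m=0$ forces $G$ to have the skeleton of $G_0$ and no v-structures, so that it is equivalent to $G_0$. □

**Proof of Theorem 5** The upper bound is Theorem 2 with $t=n$. Among any $k$ structures, one misses at least $\mu_n(k)$ edges. The first item of Lemma 5 therefore gives a gap of at least $(1-o(1))\mu_n(k)N/n$. □

**Proof of Theorem 6** For the upper bound, let $t\le n$ be the largest integer with $t^32^t\le N$. Then $t=d-O(\log d)$, and so $k^{1/t}=(1+o(1))q$. If $q\to1$, apply the second item of Theorem 2. If $q\to\infty$, Lemma 3 gives $\ln S_t(m)=t\ln m+o(t)$ for $m=\Theta(q)$. Hence $\mu_t(k)=(1+o(1))q$, and the first item applies. If $q$ is bounded, then so is $\mu_t(k)$, since Lemma 3 gives $S_t(m)\ge k$ however slowly $m\to\infty$. The gap is then $O(N/d)$.

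For the lower bound, use the second item of Lemma 5. Taking $m=0$ gives a gap of at least $\gamma N$ for all $k\ge2$. This settles the cases where $q\to1$ or $q$ is bounded. If $q\to\infty$, fix $\delta\in(0,1)$ and take

$$m+1=\lfloor(1-\delta)\,q\,n^{-1/d}\rfloor .$$

At most $(1-\delta)^d2^{o(d)}k<k$ classes score less than $(m+1)\gamma N$ above the optimum, so the gap is at least $(m+1)\gamma N$. Finally, $n^{1/d}\le2$ always holds, and $n^{1/d}\to1$ when $n=N^{o(1)}$. Letting $\delta\to0$ completes the proof. □
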